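\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\alg}{\textsc{Funnel}}
\newcommand{\remap}{\textsc{Remap}}
\newcommand{\lstar}{\ensuremath{\mathrm{L}^*}}
\newcommand{\lead}[1]{\medskip\noindent\textbf{\emph{#1}}\ \ }

\begin{document}
\title{Automata Learning from Forced Choices and Unlabeled Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Automata Learning from Forced Choices}
\institute{}
\maketitle

\begin{abstract}
Hsiung, Biswas and Chaudhuri proved that Moore machines can be learned with
polynomially many preference and equivalence queries. Their theorem needs a
teacher who reports every tie and reveals the correct output of every
counterexample. We remove both assumptions. Our teacher only has to choose the
better of two words when their outputs differ. On ties its choices may be
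adversarial, intransitive and inconsistent over time, and its counterexamples
carry no output value. We give a deterministic algorithm, \alg{}, that
identifies the minimal Moore machine from any such teacher, in time polynomial
in the number of states, the alphabet sizes and the length of the longest
counterexample. The main tool is a layered automaton that uses different
thresholds of the preference order at each input position. The result extends
to PAC identification and to noisy preferences. For the original, stronger
teacher we also reduce the number of equivalence queries for an $n$-state
target from $n+|\Sigma^O|-1$ to $n+1$, which is optimal as a function of $n$.
\end{abstract}

\section{Introduction}

Active automata learning builds finite-state models of programs, protocols and
tasks by questioning a teacher~\cite{Angluin87,Vaandrager17}. Classically, the
teacher supplies the output of any word that the learner chooses. Hsiung,
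Biswas and Chaudhuri~\cite{HBC} replaced these membership queries by
\emph{preference queries}, since people compare behaviors more readily than
they score them. Their algorithm \remap{} learns an $n$-state Moore machine
with $p$ possible outputs from at most $n+p-1$ equivalence queries and, for
fixed alphabets, $O(mn^2\log(mn^2))$ preference queries. Here $m$ is the length
of the longest counterexample.

That theorem makes two demands on the teacher. Whenever two words have the same
output, the teacher must declare a tie. With each counterexample, the teacher
must give the correct output. The first demand makes a preference query almost
as strong as a membership query, because a tie with a reference word determines
the class of a new word. It also excludes many natural teachers. A person who
sorts driving maneuvers into \emph{safe} and \emph{unsafe} may well prefer one
safe maneuver to another, and an interface with two buttons leaves no way to
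declare a tie. More realistic preferences, weaker feedback and inconsistency
are the three directions left open in~\cite{HBC}.

We consider a teacher who meets neither demand. It chooses the better word when
the outputs differ, and chooses arbitrarily otherwise. It rejects a hypothesis
by showing a word on which the hypothesis is wrong, and says nothing more. The
difficulty is that a learner can sort words but cannot see where, in the sorted
list, the output changes. One can run Angluin's \lstar{} for every possible
position of the change. However, each run asks new queries that subdivide its
own position, so the number of runs can grow exponentially.

Our algorithm \alg{} controls this growth. When many runs are plausible, it
builds one small automaton on behalf of all of them. Every counterexample to
this automaton either rules out a large share of the runs, or makes progress
for many of them through a single shared suffix.

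Our contributions are:
(a) a polynomial-time exact learner for the weaker teacher
(Theorem~\ref{thm:main});
(b) versions for shortest counterexamples, sampled counterexamples and noisy
preferences (Corollaries~\ref{cor:short}--\ref{cor:noise}); and
(c) for the teacher of~\cite{HBC}, an improvement of both query bounds of
\remap{} (Theorem~\ref{thm:ties}), with a proof that the weaker teacher can
force more equivalence queries (Proposition~\ref{prop:lower}).
Part (a) is the main result. We know of no earlier polynomial-time learner that
works without reported ties and without membership queries, even for two
outputs. The polynomials in (a) have higher degree than those of \remap{}; the
gain in (a) lies in the assumptions.

\section{Background}

\lead{Finite Automata}
Let $\Sigma^I$ be an input alphabet with $k$ letters, and let
$\Sigma^O=\{0,\dots,p-1\}$, $p\ge2$, be an ordered output alphabet. The empty
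word is $\varepsilon$. A Moore machine
$\langle Q,q_0,\Sigma^I,\Sigma^O,\delta,L\rangle$ computes the function
$x\mapsto L(\delta(q_0,x))$ on $(\Sigma^I)^*$. The target function is $f$, and
its minimal Moore machine has $n$ states. For $1\le j\le p-1$ put
\[
  L_j=\{x : f(x)\ge j\}.
\]
Each $L_j$ is accepted by a deterministic finite automaton (DFA) with at most
$n$ states. Conversely, DFAs $H_1,\dots,H_{p-1}$ define a Moore machine, their
\emph{product}, which computes
\begin{equation}\label{eq:h}
  h(x)=\max\bigl(\{0\}\cup\{j : H_j\text{ accepts }x\}\bigr).
\end{equation}

\lead{Active Automaton Learning}
We use \lstar{} as a black box. A \emph{step} of \lstar{} is either an
equivalence query or a \emph{batch} of membership queries, all chosen before
any of them is answered.

\begin{proposition}[Angluin~\cite{Angluin87}]\label{prop:lstar}
Suppose that the target language has a DFA with at most $N$ states. The
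deterministic polynomial-time algorithm \lstar{} finds the minimal DFA within
$3N$ steps. At most $N$ steps are equivalence queries, each on a DFA with at
most $N$ states. As long as no counterexample has been longer than $\ell$,
each batch has at most
\[
  q=(k+1)(\ell+1)N^2
\]
words, each of length at most $\ell+2N$.
\end{proposition}

To obtain the step count from Angluin's analysis, note that a batch fills the
initial table, or follows one of at most $N-1$ repairs of closedness or
consistency, or follows one of at most $N-1$ counterexamples. The same
algorithm and bounds apply to Moore machines, with outputs as table entries
(see, e.g.,~\cite{GLMN}).

\section{Problem Statement}

The learner knows both alphabets, but not $n$. It must output the minimal Moore
machine for $f$. We first recall the teacher assumed in the analysis of
\remap{}, and then define ours.

\begin{definition}[Strong Teacher]
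Given words $x,y$, a \emph{strong teacher} says which of $f(x)<f(y)$,
$f(x)=f(y)$ and $f(x)>f(y)$ holds. Given a hypothesis $h$, it accepts if $h=f$.
Otherwise it returns a word $c$ with $h(c)\ne f(c)$, together with $f(c)$.
\end{definition}

\begin{definition}[Ordinal Teacher]
Given words $x,y$, an \emph{ordinal teacher} returns one of them, whose value
under $f$ is at least that of the other. Given a hypothesis $h$, it accepts if
$h=f$. Otherwise it returns a word $c$ with $h(c)\ne f(c)$. Subject to these
rules, its answers may depend arbitrarily on the whole interaction.
\end{definition}

A strong teacher can serve as an ordinal teacher, since the learner can break
ties and ignore values. On the other hand, \remap{} does not work with an
ordinal teacher: no two of its variables are ever unified, so its table never
becomes closed.

As in~\cite{Angluin87,HBC}, costs are measured in terms of $n$ and the length
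$m$ of the longest counterexample; we take $m\ge1$. Hypotheses are Moore
machines, and may be submitted in the product form~\eqref{eq:h}. For fixed $p$,
which is the regime of the asymptotic bound in~\cite{HBC}, a product can be
written out explicitly in polynomial time. For $p=2$ it is a single DFA.

The preferences of an ordinal teacher cannot simply be ignored. Equivalence
queries alone do not suffice to learn DFAs in polynomial time with DFA
hypotheses~\cite{Angluin90}. Under cryptographic assumptions, they do not
suffice with any efficiently evaluable hypotheses~\cite{KearnsValiant}.

\section{The \alg{} Algorithm}

\alg{} has four components: a ranking of words (Section~\ref{sec:rank}),
speculative runs of \lstar{} (Section~\ref{sec:runs}), weights on tuples of
runs (Section~\ref{sec:weights}), and a separator that stands in for many runs
at once (Section~\ref{sec:sep}). Section~\ref{sec:funnel} combines them.

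The algorithm makes a series of \emph{attempts}, each with a guess $N$ for $n$
and a guess $\ell$ for $m$. Within an attempt, $q$ is as in
Proposition~\ref{prop:lstar} and
\[
  b=64N^3,\qquad M=4\ell b,\qquad \gamma=\frac1{4p},\qquad
  \kappa=\frac1{12p(q+1)} .
\]

\subsection{Rankings and Intervals}\label{sec:rank}

The learner keeps a list of distinct words between two sentinels $\bot$ and
$\top$, with the convention $f(\bot)=-\infty$ and $f(\top)=+\infty$. We write
$\prec$ for the order of the list. Whenever the algorithm needs the position of
a word that is not yet listed, it \emph{ranks} the word, inserting it by binary
search with preference queries. The relative order of listed words never
changes. All comparisons below refer to this list.

\begin{definition}
An \emph{interval} is a pair $I=(\alpha,\beta)$ of list entries with
$\alpha\prec\beta$. A word $x$ is \emph{below} $I$ if $x\preceq\alpha$,
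\emph{above} $I$ if $x\succeq\beta$, and \emph{inside} $I$ otherwise. The
interval is a \emph{$j$-cut} if $f(\alpha)<j\le f(\beta)$.
\end{definition}

We write $(\alpha,\beta)\prec(\alpha',\beta')$ if $\beta\preceq\alpha'$. A
\emph{chain} is a set of intervals that is totally ordered in this way. A word
is inside at most one interval of a chain. The \emph{hull} of a set of
intervals is the smallest interval that contains them all.

\begin{definition}
Let $H$ be a DFA and $I$ an interval. A word $c$ with $|c|\le\ell$
\emph{violates} $(H,I)$ if $c$ is above $I$ and $H$ rejects it, or $c$ is below
$I$ and $H$ accepts it.
\end{definition}

The learner can test for a violation without knowing $f(c)$.

\subsection{Runs}\label{sec:runs}

A \emph{run} $R$ consists of an interval $I(R)$ and a suspended execution of
\lstar{} that awaits the answer to its next step. The run treats words above
$I(R)$ as positive and words below $I(R)$ as negative, and all answers it has
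received agree with this rule. If it has received answers to $d$ steps, its
\emph{weight} is $\kappa^d$. There are two operations on runs.

\lead{Advancing}
If $R$ awaits a batch, rank the words of the batch and subdivide $I(R)$ at
those that fall inside it. Replace $R$ by one run for each of the at most $q+1$
pieces. No word of the batch is inside a piece, so each new run answers the
batch by its own rule. If $R$ awaits an equivalence query on $H$, it can be
advanced once a word violating $(H,I(R))$ is known: that word is given to it as
the counterexample. In both cases the new runs together have at most
$(q+1)\kappa\le\frac12$ times the weight of $R$.

\lead{Splitting}
Suppose that $R$ awaits an equivalence query on $H$, and that a word $c$ with
$|c|\le\ell$ is inside $I(R)=(\alpha,\beta)$. Replace $R$ by two copies, with
intervals $(\alpha,c)$ and $(c,\beta)$. The word $c$ violates $H$ together with
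exactly one of these intervals. Advance that copy with $c$. The other copy, the
\emph{heir}, keeps the execution and the weight of $R$.

\medskip
A run is discarded as soon as its execution breaks one of the bounds of
Proposition~\ref{prop:lstar}. So every remaining run has weight at least
$\kappa^{3N}$.

\subsection{Tuples and Weights}\label{sec:weights}

For each \emph{level} $j\in\{1,\dots,p-1\}$ the learner keeps a set of runs
whose intervals form a chain. These runs try to learn $L_j$. Initially each
level has one fresh run, with interval $(\bot,\top)$. The learner also keeps a
set $\mathcal X$, initially empty, of pairs $(c,y)$ for which it knows that
$f(c)\ne y$.

A \emph{tuple} $(R_1,\dots,R_{p-1})$ takes one run from each level, and its
weight is the product of their weights. A pair $(c,y)\in\mathcal X$
\emph{refutes} the tuple if $c$ is above $I(R_y)$ and below $I(R_{y+1})$. The
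first condition is omitted if $y=0$, and the second if $y=p-1$.

Let $W$ be the total weight of the unrefuted tuples. If $W>0$, let $\mu_j(R)$
be the fraction of $W$ that comes from tuples with $R_j=R$. A refutation
involves at most two levels, and they are adjacent. Hence $W$ and all
$\mu_j(R)$ can be computed by forward and backward dynamic programming over the
levels, without listing the tuples.

\subsection{Making a Separator}\label{sec:sep}

A \emph{separator} is a procedure that receives a chain
$J_1\prec\dots\prec J_M$ with hull $K$. It maintains a DFA $H$, and performs an
update whenever it is given a word that violates $(H,K)$. After enough updates
it stops and reports some of the $J_i$.

\lead{Trees and Blocks}
Each interval $J$ of the chain has a binary tree, initially a single leaf,
whose inner nodes are labeled by words. To \emph{sift} a word $u$ at $J$, start
at the root. At a node labeled $e$, go left if $ue$ is below $J$, go right if
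$ue$ is above $J$, and \emph{stall} if $ue$ is inside $J$. The interval is
\emph{full} if its tree has $N+1$ leaves.

Divide the chain into $4\ell$ \emph{blocks} of $b$ consecutive intervals. When
we compare a block with a word or another block, we mean its hull. A block is
\emph{spent} if at least $b/8$ of its intervals are full. As soon as $2\ell$
blocks are spent, the separator stops and reports all full intervals.

\lead{Building the Automaton}
If the separator has not stopped, it chooses $2\ell$ unspent blocks and names
them so that
\[
  B_1^-\prec B_2^-\prec\dots\prec B_\ell^-\prec
  B_\ell^+\prec\dots\prec B_2^+\prec B_1^+ .
\]
Input position $i$ will use $B_i^-$ and $B_i^+$. So the two blocks in use move
towards each other as the input is read.

The \emph{signature} $\sigma_i(u)$ of a word $u$ is the set of triples
$(t,\lambda^-,\lambda^+)$, $1\le t\le b$, with the following two properties:
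the $t$th intervals of $B_i^-$ and of $B_i^+$ are both not full, and sifting
$u$ at these intervals reaches the leaves $\lambda^-$ and $\lambda^+$,
respectively, without stalling.

Put $S_0=\{\varepsilon\}$. For $i=1,\dots,\ell$, start with $S_i=\emptyset$ and
go through the words $u\in S_{i-1}\cdot\Sigma^I$. If some $v\in S_i$ satisfies
\begin{equation}\label{eq:merge}
  |\sigma_i(u)\cap\sigma_i(v)|\ge 8N,
\end{equation}
set $\rho(u)=v$ for one such $v$. Otherwise add $u$ to $S_i$ and set
$\rho(u)=u$.

The states of $H$ are the words in $S_0\cup\dots\cup S_\ell$ and a rejecting
sink. The initial state is $\varepsilon$. A letter $a$ leads from $s\in S_i$ to
$\rho(sa)$ if $i<\ell$, and to the sink if $i=\ell$. A state $s$ accepts if and
only if the word $s$ is above $B_\ell^-$.

\lead{Updating}
Let $c=c_1\cdots c_r$ violate $(H,K)$. Let $s_i\in S_i$ be the state of $H$
after $c_1\cdots c_i$, and put
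\[
  x_i=s_i\,c_{i+1}\cdots c_r\qquad(0\le i\le r).
\]
Find an index $i\ge1$ and a block $B\in\{B_i^-,B_i^+\}$ such that one of
$x_{i-1},x_i$ is above $B$ and the other is below $B$. They exist by
Lemma~\ref{lem:cross}. Put $u=s_{i-1}c_i$, $v=s_i=\rho(u)$ and
$e=c_{i+1}\cdots c_r$. Then $x_{i-1}=ue$ and $x_i=ve$, so $u\neq v$
and~\eqref{eq:merge} holds.

A signature has at most one triple for each $t$. So there are $8N$ intervals of
$B$, none of them full, at each of which $u$ and $v$ sift to a common leaf. In
exactly $8N$ such trees, replace that leaf by a node labeled $e$ with two new
leaves. Then stop if $2\ell$ blocks are spent, and otherwise build $H$ again.

\subsection{\alg{}}\label{sec:funnel}

An attempt starts with an empty list and proceeds in \emph{phases}. If $W=0$
when a phase is due to start, the attempt ends as \emph{exhausted}. Otherwise
every level $j$ is prepared as follows.

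Lay out the runs of level $j$, in their order, as consecutive half-open
segments of $[0,1)$ with lengths $\mu_j(R)$. Place $2M+1$ \emph{marks} at
\begin{equation}\label{eq:marks}
  z_i=1-\frac jp-\gamma+\frac{i\gamma}{M}\qquad(0\le i\le 2M).
\end{equation}
They all lie in $(0,1)$. A run is \emph{marked} if its segment contains a mark.
The level is \emph{heavy} if the marked runs have total $\mu_j$-mass at least
$\gamma/2$, and \emph{light} otherwise. During the phase, each level supplies a
DFA $H_j$ and an interval $K_j$.

\lead{Heavy Levels}
A marked run is \emph{ready} if it awaits a batch, or if a violating word has
been stored for it in this phase. The first marked run that is not ready is the
\emph{current run}. Then $H_j$ is the DFA of its pending equivalence query, and
$K_j$ is its interval. To \emph{pass} a violating word to the level is to store
it for the current run.

\lead{Light Levels}
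The marks bound $2M$ cells $[z_{i-1},z_i)$ of length $\gamma/M$. Fewer than $M$
cells are more than half covered by marked runs, and the segment of an unmarked
run that meets a cell lies within that cell. So we can choose $M$ cells, in
each of which the unmarked runs form a \emph{group} of mass at least
$\gamma/(2M)$. The hulls of these groups form a chain
$J_1\prec\dots\prec J_M$. Start a fresh separator on it. Then $H_j$ is the
separator's DFA, and $K_j$ is the hull of the chain. To \emph{pass} a violating
word to the level is to update the separator with it.

\lead{A Phase}
Repeat the following until the phase or the attempt ends.
\begin{enumerate}
\item \textbf{Exit A.} If there is a heavy level whose marked runs are all
  ready, advance the marked runs of one such level and end the phase.
\item \textbf{Exit B.} If there is a light level whose separator has stopped,
  delete the groups whose hulls it reports and end the phase.
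\item Submit the product $h$ of $H_1,\dots,H_{p-1}$. If it is accepted, end the
  attempt as \emph{correct}. Otherwise let $c$ be the counterexample. If
  $|c|>\ell$, end the attempt as \emph{long}.
\item If $c$ violates $(H_j,K_j)$ for some $j$, pass $c$ to one such level and
  return to item~1.
\item \textbf{Exit C.} Let $y=h(c)$ and add $(c,y)$ to $\mathcal X$. On each
  heavy level $j\in\{y,y+1\}$ for which $c$ is inside $K_j$, split the current
  run at $c$. End the phase.
\end{enumerate}
The runs and the set $\mathcal X$ change only at the exit of a phase.

\lead{The Outer Loop}
Start with $N=\ell=1$. After an exhausted attempt, double $N$. After a long
attempt, double $\ell$, and also submit the next machine in a fixed enumeration
of all Moore machines by size. This extra query only serves to guarantee
termination when counterexample lengths have no bound in advance. Once any
hypothesis $h$ is accepted, run \lstar{} for Moore machines, answering its
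membership queries by evaluating $h$ and sending its equivalence queries to the
teacher. Output the result.

\section{Theoretical Guarantees of \alg{}}

We first analyze the ranking and the separator. We then show that every phase
reduces $W$, while a correct tuple survives if $N\ge n$. Throughout, the
teacher is ordinal.

\begin{lemma}\label{lem:rank}
The function $f$ is nondecreasing along the list. Consequently, words above a
$j$-cut belong to $L_j$, and words below it do not. An interval that contains a
$j$-cut is a $j$-cut. If a $j$-cut is subdivided, one of the pieces is a
$j$-cut.
\end{lemma}
\begin{proof}
The binary search for $x$ maintains entries $\alpha\prec\beta$ with
$f(\alpha)\le f(x)\le f(\beta)$, starting from the sentinels. It compares $x$
with an entry $w$ midway between them. If the teacher returns $x$, then
$f(w)\le f(x)$, and $w$ replaces $\alpha$. Otherwise $f(x)\le f(w)$, and $w$
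replaces $\beta$. When $\alpha$ and $\beta$ are adjacent, inserting $x$ between
them keeps $f$ nondecreasing. This argument does not require the answers to be
transitive or repeatable. The other claims follow from monotonicity.\qed
\end{proof}

\begin{lemma}\label{lem:cross}
In every update of a separator, there are an index $i\ge1$ and a block
$B\in\{B_i^-,B_i^+\}$ such that one of $x_{i-1},x_i$ is above $B$ and the other
is below $B$.
\end{lemma}
\begin{proof}
We have $x_0=c$, $x_r=s_r$ and $r\le\ell$.

Suppose that $c$ is above $K$ and is rejected. Then $x_r$ is not above
$B_\ell^-$. Hence $r\ge1$, and $x_r$ is below $B_r^+$. Take the least $i\ge1$
such that $x_i$ is below $B_i^+$. If $i=1$, then $x_0$ is above $B_1^+$,
because it is above $K$. If $i>1$, then $x_{i-1}$ is not below $B_{i-1}^+$.
Since $B_i^+\prec B_{i-1}^+$, it is above $B_i^+$.

Suppose that $c$ is below $K$ and is accepted. Then $x_r$ is above $B_\ell^-$.
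Hence $r\ge1$, and $x_r$ is above $B_r^-$. Take the least $i\ge1$ such that
$x_i$ is above $B_i^-$. If $i=1$, then $x_0$ is below $B_1^-$. If $i>1$, then
$x_{i-1}$ is not above $B_{i-1}^-$. Since $B_{i-1}^-\prec B_i^-$, it is below
$B_i^-$.\qed
\end{proof}

This is the reason for using different blocks at different positions. With one
fixed block, the words $x_0,x_1,\dots$ could pass through it in small steps,
and no single suffix would be informative for all of its intervals.

\begin{lemma}[Separator]\label{lem:sep}
A separator has the following properties.
\begin{enumerate}
\item[(a)] It stops after at most $M/8$ updates, and then reports at least
  $M/16$ intervals.
\item[(b)] Each of its DFAs has at most $4N^2\ell+2$ states. Building or
  updating a DFA takes polynomial time and ranks $O(kN^5\ell)$ words.
\item[(c)] If $N\ge n$, no reported interval is a $j$-cut, for any level $j$.
\end{enumerate}
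\end{lemma}
\begin{proof}
(a) A tree can gain at most $N$ leaves, and an update adds $8N$ leaves within
one block. So each block receives at most $Nb/(8N)=b/8$ updates. After
$4\ell\cdot b/8=M/8$ updates every interval would be full, so the separator has
stopped by then. When it stops, at least $2\ell\cdot b/8=M/16$ intervals are
full.

(b) An update introduces only one label. Hence the trees of a block $B$ use a
set $E(B)$ of at most $b/8$ labels in total. A word $u$ can stall at $J\in B$
only if $ue$ is inside $J$ for some $e\in E(B)$. Each word $ue$ is inside at
most one interval of the chain. So $u$ stalls at no more than $b/8$ intervals
of $B$. An unspent block also has fewer than $b/8$ full intervals. Applying
both facts to $B_i^-$ and $B_i^+$ gives
\[
  |\sigma_i(u)|\ge b-4\cdot\frac b8=\frac b2 .
\]
An interval that is not full has at most $N$ leaves. So all signatures at
position $i$ lie in one set of at most $bN^2$ triples. The signatures of
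distinct members of $S_i$ share fewer than $8N$ triples. If $S_i$ had $4N^2$
members, then by inclusion--exclusion the union of their signatures would have
size at least
\[
  4N^2\cdot\frac b2-\binom{4N^2}{2}\cdot 8N\;>\;2bN^2-64N^5\;=\;bN^2,
\]
which is impossible. Hence $|S_i|<4N^2$.

To build layer $i$, it suffices to rank the words $u$ and $ue$ with
$u\in S_{i-1}\cdot\Sigma^I$ and $e\in E(B_i^-)\cup E(B_i^+)$. These are at most
$4kN^2(b/4+1)=O(kN^5)$ words, each of length at most $2\ell$. There are $\ell$
layers, and an update also ranks the at most $\ell+1$ words $x_i$.

(c) Every leaf of every tree is reached by some word. This holds initially.
When a leaf is replaced, $u$ and $v$ reach the two new leaves, since $ue$ and
$ve$ lie on opposite sides of the whole block. Words that reached other leaves
still do, since the order of listed words never changes.

Now let $J$ be a $j$-cut, and let $w,w'$ reach different leaves of its tree.
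Let $e$ label the node where their paths part. By Lemma~\ref{lem:rank}, exactly
one of $we,w'e$ lies in $L_j$. So $w$ and $w'$ lead to different states of the
target. The tree therefore has at most $n\le N$ leaves, and $J$ is not
full.\qed
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
A phase that ends at Exit A, B or C multiplies $W$ by at most $1-1/(128p)$.
\end{lemma}
\begin{proof}
Let $W$ and $\mu_j$ refer to the start of the phase, and let $W'$ be the value
after it. Every new tuple descends from an old tuple, and its intervals are
contained in those of the old tuple. So the descendants of a refuted tuple are
refuted.

At Exit A, runs of mass at least $\gamma/2$ on one level are each replaced by
runs of at most half their weight. Thus $W'\le(1-\gamma/4)W$.

At Exit B, at least $M/16$ groups are deleted, by Lemma~\ref{lem:sep}(a). Each
has mass at least $\gamma/(2M)$. Thus $W'\le(1-\gamma/32)W$.

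At Exit C, the counterexample $c$ violates no pair $(H_j,K_j)$. Say that a run
$R$ on level $j$ \emph{agrees} if $c$ is above $I(R)$ and $H_j$ accepts $c$, or
$c$ is below $I(R)$ and $H_j$ rejects $c$, or $R$ is the current run of a heavy
level and $c$ is inside $I(R)$. We claim that
\begin{equation}\label{eq:agree}
  \mu_j(\text{agreeing runs})\ge
  \begin{cases}
    1-j/p-\gamma & \text{if $H_j$ accepts $c$,}\\
    j/p-\gamma   & \text{if $H_j$ rejects $c$.}
  \end{cases}
\end{equation}
Suppose that $H_j$ accepts $c$. Then $c$ is not below $K_j$, so every run whose
interval precedes $K_j$ agrees. On a light level, the segments of these runs
cover $[0,z_0)$. On a heavy level the current run agrees too, and its segment
contains a mark, so the agreeing runs again cover $[0,z_0)$. If $H_j$ rejects
$c$, then $c$ is not above $K_j$, and in the same way the agreeing runs cover
$[z_{2M},1)$. With~\eqref{eq:marks}, this proves~\eqref{eq:agree}.

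Let $y=h(c)$. By~\eqref{eq:h}, $H_y$ accepts $c$ and $H_{y+1}$ rejects $c$,
whenever these levels exist. Let $G$ be the set of old unrefuted tuples whose
runs on these levels agree. If both levels exist, the share of $G$ in $W$ is at
least
\[
  \Bigl(1-\frac yp-\gamma\Bigr)+\Bigl(\frac{y+1}p-\gamma\Bigr)-1
  =\frac1p-2\gamma=2\gamma .
\]
If $y=0$ or $y=p-1$, the share is at least $1/p-\gamma\ge2\gamma$.

Each old tuple has one \emph{principal} descendant, obtained by replacing any
split runs by their heirs. It has the same weight as the old tuple. If the old
tuple is in $G$, then $(c,y)$ refutes its principal descendant. At most two
runs are split, so the other descendants of a tuple together have at most
$(1+\kappa)^2-1\le3\kappa\le\gamma$ times its weight. Hence
\[
  W'\le(1-2\gamma)W+\gamma W=(1-\gamma)W .
\]
In all three cases the factor is at most $1-\gamma/32=1-1/(128p)$.\qed
\end{proof}

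\begin{lemma}[Survival]\label{lem:survive}
If $N\ge n$, the attempt does not end as exhausted.
\end{lemma}
\begin{proof}
We show that every level $j$ always has a run whose interval is a $j$-cut.
Initially, $(\bot,\top)$ is one. When such a run is advanced or split, one of
the new runs again has a $j$-cut, by Lemma~\ref{lem:rank}. All answers that
this new run has received are correct for $L_j$, and its counterexamples have
length at most $\ell$. By Proposition~\ref{prop:lstar}, it is not discarded.
Nor is a run with a $j$-cut deleted at Exit B. The hull of its group would be a
$j$-cut, and by Lemma~\ref{lem:sep}(c) such a hull is not reported.

Consider a tuple of such runs. If $(c,y)$ refuted it, Lemma~\ref{lem:rank}
would give $y\le f(c)<y+1$. But $f(c)\ne y$ for every $(c,y)\in\mathcal X$. So
this tuple is unrefuted, and $W>0$.\qed
\end{proof}

\begin{theorem}[Query Complexity]\label{thm:main}
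With any ordinal teacher, \alg{} terminates and outputs the minimal Moore
machine for $f$. Let $n$ be its number of states, let $m$ be the length of the
longest counterexample, and put $\Lambda=\log(kpnm)$. Then
\begin{enumerate}
\item[(a)] \alg{} asks $O(p^3n^4m\Lambda)$ equivalence queries;
\item[(b)] it asks $O(kp^3n^9m^2\Lambda^2)$ preference queries;
\item[(c)] its running time is polynomial in $k$, $p$, $n$ and $m$, and each
  hypothesis is a Moore machine with $O(n+\log m)$ states or a product of $p-1$
  DFAs with $O(n^2m)$ states each.
\end{enumerate}
For fixed $p$, the running time remains polynomial if every hypothesis must be
written out as an explicit Moore machine.
\end{theorem}
\begin{proof}
Consider an attempt with arbitrary parameters $N,\ell$, and put
$\Lambda'=\log(kpN\ell)$. Initially $W=1$. Whenever $W>0$, we have
$W\ge\kappa^{3Np}$, since every tuple has at least this weight. By
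Lemma~\ref{lem:progress}, the number of phases is at most
\[
  1+128p\cdot3Np\ln(1/\kappa)=O(p^2N\Lambda').
\]

Within a phase, every equivalence query except possibly the last one passes a
word to some level. A heavy level receives at most $2M+1$ words, one for each
marked run. A light level receives at most $M/8$, by Lemma~\ref{lem:sep}(a). So
a phase asks $O(pM)=O(pN^3\ell)$ equivalence queries, and the attempt asks
\begin{equation}\label{eq:eq}
  O(p^3N^4\ell\Lambda').
\end{equation}

In a phase, the separators build $O(pM)$ automata. By Lemma~\ref{lem:sep}(b),
they rank $O(kpN^8\ell^2)$ words. This bound also covers the counterexamples
and the at most $(2M+1)q$ words ranked at Exit A. So the attempt ranks
$O(kp^3N^9\ell^2\Lambda')$ words. Ranking a word takes $O(\Lambda')$ preference
queries, for a total of
\begin{equation}\label{eq:pq}
  O\bigl(kp^3N^9\ell^2(\Lambda')^2\bigr).
\end{equation}
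A phase creates at most $(2M+1)(q+1)$ runs, so there are polynomially many runs
in all. The weights are rationals of polynomial length, and $W$ and the $\mu_j$
are computed as in Section~\ref{sec:weights}. Apart from reading a final long
counterexample, the attempt thus takes time polynomial in $k,p,N,\ell$.

Now consider the outer loop. By Lemma~\ref{lem:survive}, $N$ is doubled only
while $N<n$, so always $N<2n$. There cannot be infinitely many long attempts,
because the enumeration would reach the target. Hence some hypothesis is
accepted. The final execution of \lstar{} then receives correct answers. It
returns the minimal machine after at most $n$ more equivalence queries and no
preference queries.

The parameter $\ell$ is doubled only while $\ell<m$, so always $\ell<2m$. In
particular, only $O(1+\log m)$ machines of the enumeration are submitted, and
the $i$th of them has at most $i$ states. From one attempt to the next, the
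expressions in~\eqref{eq:eq} and~\eqref{eq:pq} at least double. So their sums
are within a constant factor of their values at $N=2n$ and $\ell=2m$. This
proves (a), (b) and the time bound. The sizes of the DFAs come from
Proposition~\ref{prop:lstar} and Lemma~\ref{lem:sep}(b).\qed
\end{proof}

Unlike the bound for \remap{}, bound (a) depends on $m$. A separator's DFA
rejects all words longer than $\ell$, so a teacher who deliberately chooses
long counterexamples may be able to make $m$ very large. This cannot happen
when counterexamples are sampled from a distribution on words of bounded
length. For shortest counterexamples, we can remove the dependence altogether.

\begin{corollary}[Shortest Counterexamples]\label{cor:short}
If an ordinal teacher always returns a shortest counterexample, the minimal
Moore machine can be learned in time polynomial in $k$, $p$ and $n$, with
$O(p^3n^5\log(kpn))$ equivalence queries.
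\end{corollary}
\begin{proof}
For $N=1,2,4,\dots$, make one attempt with $\ell=4N$, reading only the first
$\ell+1$ letters of each counterexample. If the attempt ends as correct or
long, its last hypothesis $h$ agrees with $f$ on all words of length at most
$4N$. In that case run \lstar{} for Moore machines, answering membership
queries by $h$. Abandon this execution if it receives a counterexample longer
than $2N$, or breaks a bound of Proposition~\ref{prop:lstar} for counterexample
length $2N$. Until then it asks only about words of length at most $4N$, so all
its answers are correct.

Let $N\ge n$. The attempt is not exhausted, by Lemma~\ref{lem:survive}. Two
inequivalent Moore machines with at most $N$ states differ on a word shorter
than $2N$~\cite{Moore56}. So \lstar{} is not abandoned, and it returns the
minimal machine. The costs follow from the analysis of one attempt, with $N<2n$
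and $\ell=4N$.\qed
\end{proof}

The next corollary uses Angluin's replacement of equivalence queries by
sampling~\cite{Angluin87}, as does~\cite{HBC}. Here the teacher only has to
notice that a sampled word received a wrong output.

\begin{corollary}[PAC Identification]\label{cor:pac}
Let $\mathcal D$ be a distribution on words of length at most $m$, and let
$0<\epsilon,d<1$. Suppose that the teacher answers the $i$th equivalence query
by testing $\lceil\epsilon^{-1}(\ln(1/d)+i\ln2)\rceil$ independent samples from
$\mathcal D$, and accepts if none is a counterexample. Then some hypothesis of
\alg{} is accepted within the bounds of Theorem~\ref{thm:main}. With
probability at least $1-d$, the first accepted hypothesis has error at most
$\epsilon$ under $\mathcal D$.
\end{corollary}
\begin{proof}
Up to the first acceptance, all answers are valid answers of an ordinal
teacher, so the bounds apply. The probability that the $i$th hypothesis has
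error greater than $\epsilon$ and passes its test is at most $d2^{-i}$. Sum
over $i$.\qed
\end{proof}

\begin{corollary}[Noisy Preferences]\label{cor:noise}
Suppose that each preference query on words with different values is answered
correctly, independently, with probability at least $\frac12+\eta$, where
$\eta>0$ is known. Assume nothing about words with equal values. Then for any
$0<d<1$, the minimal Moore machine can be learned with probability at least
$1-d$ within the query bounds of Theorem~\ref{thm:main}, with bound (b)
multiplied by $O(\eta^{-2}\log(kpnm/d))$.
\end{corollary}
\begin{proof}
Repeat the $t$th preference query $\lceil\ln(2t^2/d)/(2\eta^2)\rceil$ times and
take a majority answer. If the values are equal, any answer is valid. Otherwise
Hoeffding's inequality bounds the probability of an invalid answer by
$d/(2t^2)$. These bounds sum to less than $d$.\qed
\end{proof}

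This covers, for example, the Bradley--Terry model~\cite{BT} with a known lower
bound on the gaps between the scores of different outputs.

\section{Learning with Reported Ties}

We return to the strong teacher. Here both bounds of \remap{} can be improved
by adapting two standard techniques: the discrimination trees of Kearns and
Vazirani~\cite{KV} and the counterexample analysis of Rivest and
Schapire~\cite{RS}. The point to observe is that the first state found with a
given output costs no counterexample. This saving pays for learning that
output.

\begin{theorem}\label{thm:ties}
With a strong teacher, the minimal Moore machine can be learned
deterministically in polynomial time, with at most $n+1$ equivalence queries
and $O(kn^2+n\log m)$ preference queries. If $p\ge2n$, a strong teacher can
reject the first $n$ hypotheses of any deterministic learner.
\end{theorem}
\begin{proof}
Keep a set $S$ of words, initially $\{\varepsilon\}$, divided into classes of
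equal value. The first member of a class is its \emph{founder}, and the
founders are kept sorted. Each class has a binary tree whose leaves are its
members. An inner node has a label $(e,w)$. It routes a word $u$ according to
whether $f(ue)=f(w)$, which takes one preference query.

To \emph{locate} a word $u$, search for its value among the founders by binary
search. If no founder ties with $u$, add $u$ to $S$ as the founder of a new
class. Otherwise follow the tree of that class to a leaf. Every member of $S$
will be located at its own leaf. Words that lead to the same target state are
located at the same leaf, so $|S|\le n$.

The hypothesis has state set $S$ and initial state $\varepsilon$. A letter $a$
leads from $s$ to the leaf at which $sa$ is located. The output of a state is
the value recorded for its class, or $0$ if none has been recorded.

Given a counterexample $c=c_1\cdots c_r$, let $s_i$ be the state after $i$
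letters, and put $x_i=s_ic_{i+1}\cdots c_r$. Compare $c=x_0$ with $s_r=x_r$. If
they tie, the class of $s_r$ had a wrong output, so it had no recorded value.
Record $f(c)$ for it.

If they do not tie, find by binary search an $i$ with
$f(x_{i-1})=f(c)\ne f(x_i)$. Put $u=s_{i-1}c_i$ and $e=c_{i+1}\cdots c_r$. The
word $u$ is located at $s_i$, and $f(ue)\ne f(s_ie)$. Hence $u\notin S$. Add
$u$ to the class of $s_i$, and replace the leaf $s_i$ by a node labeled
$(e,s_ie)$ with leaves $s_i$ and $u$.

Charge a counterexample of the first kind to the founder of its class, and one
of the second kind to the word $u$, which is not a founder. No member of $S$ is
charged twice, so there are at most $n$ counterexamples. The accepted
hypothesis has at most $n$ states and is therefore minimal. Each counterexample
costs $O(1+\log m)$ preference queries. Each of the at most $kn$ words $sa$
costs $O(n)$ queries in total, because its descent is resumed when its leaf is
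replaced.

For the lower bound, consider the $2^n$ functions $f(x)=v_{\min(|x|,n-1)}$ with
$v_i\in\{2i,2i+1\}$ for $0\le i<n$. Each has $n$ states, and they all give the
same answers to preference queries. Fix a letter $a$. On hypothesis number
$i+1$, the teacher chooses $v_i$ to differ from the hypothesis on $a^i$, and
returns $a^i$ with this value.\qed
\end{proof}

With an ordinal teacher, no bound of the form $n+p-1$ is possible.

\begin{proposition}\label{prop:lower}
Let $p=2$ and $n\ge3$. For targets with at most $n$ states, an ordinal teacher
can reject the first $\lfloor(n-2)\log_2k\rfloor$ hypotheses of any
deterministic learner, however many preference queries the learner asks.
\end{proposition}
\begin{proof}
For $w\in(\Sigma^I)^{n-2}$, let $f_w(x)=1$ if $x\ge w$ in dictionary order, and
$f_w(x)=0$ otherwise. This function is computed with one state for each proper
prefix of $w$ and two sinks, so with $n$ states. The teacher always prefers the
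word that is later in dictionary order, which is valid for every $f_w$.

Suppose that $T\ge2$ choices of $w$ remain. The teacher returns the
$\lfloor T/2\rfloor$th of them as the counterexample $c$. Exactly
$\lfloor T/2\rfloor$ of the remaining functions have value $1$ on $c$. So at
least $\lfloor T/2\rfloor$ of them differ from the hypothesis on $c$, and these
remain. Initially $T=k^{n-2}$.\qed
\end{proof}

\section{Related Work}

\lead{Learning Automata from Preferences}
The problem, and the theorem that we strengthen, are due to Hsiung, Biswas and
Chaudhuri~\cite{HBC}. Their later algorithm \textsc{Quintic}~\cite{Quintic}
handles more general valuations, and that work also considers counterexamples
without values. It still uses exact three-way comparisons, and obtains
termination and minimality from a complete backtracking search. Shah et
al.~\cite{Shah} allow strict preferences within a class, as we do, and also
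allow incomparable pairs. Their learner has membership queries as well, and
relies on SAT solving and heuristic query selection.

\lead{Learning Finite Automata}
With membership queries, $O(kn^2+n\log m)$ queries
suffice~\cite{RS,Lsharp}; see~\cite{BDGW,KGV} for lower bounds and trade-offs.
The trees in our separator are discrimination trees~\cite{KV}, and the words
$x_i$ are those of Rivest and Schapire~\cite{RS}. A single interval behaves
like a teacher who leaves some membership queries unanswered. Algorithms for
that setting~\cite{Moeller,LSV} search for a minimal consistent automaton and
have no polynomial worst-case time guarantee. Our separator gives up
minimality. It uses a long chain of such teachers, of which at most one is
silent on any given word.

\lead{Unknown Thresholds}
For two outputs, an ordinal teacher's preferences act as a \emph{selector} in
the sense of Selman~\cite{Selman}. The observation in Lemma~\ref{lem:rank} is
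standard in that area. Running an algorithm against a tentative threshold
appears in Buhrman and Torenvliet's work on selective self-reducible
sets~\cite{BuhrmanT} and in Megiddo's parametric search~\cite{Megiddo}. Our use
of fresh thresholds at each position is similar in spirit to the shifted
rounding of Saks and Zhou~\cite{SZ}.

\lead{Unlabeled Counterexamples}
Weighted copies of a learner that branch on missing information are due to Auer
and Long~\cite{AuerLong}, building on weighted majority~\cite{LW}. Braverman et
al.~\cite{BLMMN} study equivalence queries with unlabeled counterexamples for
general finite classes, and bound the number of queries. We borrow the
weighting idea but do not take a vote among the runs, since a vote among many
DFAs need not have a small DFA. The separator and the staggered
marks~\eqref{eq:marks} take the place of the vote.

\section{Conclusion}

Moore machines can be learned exactly in polynomial time from a teacher who
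never reports a tie and never states an output value. Three questions remain.
First, can the dependence of the number of equivalence queries on $m$ be
removed for arbitrary counterexamples, as it can for shortest ones? Second,
when $p$ is not fixed, can product hypotheses be replaced by explicit Moore
machines of polynomial size? Third, what are the right exponents? The gap
between Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} is wide.

\begin{thebibliography}{99}

\bibitem{Angluin87}
Angluin, D.: Learning regular sets from queries and counterexamples.
Information and Computation 75(2), 87--106 (1987)

\bibitem{Angluin90}
Angluin, D.: Negative results for equivalence queries.
Machine Learning 5, 121--150 (1990)

\bibitem{AuerLong}
Auer, P., Long, P.M.: Structural results about on-line learning models with and
without queries. Machine Learning 36(3), 147--181 (1999)

\bibitem{BDGW}
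Balc\'azar, J.L., D\'iaz, J., Gavald\`a, R., Watanabe, O.: The query complexity
of learning DFA. New Generation Computing 12 (1994)

\bibitem{BT}
Bradley, R.A., Terry, M.E.: Rank analysis of incomplete block designs: I. The
method of paired comparisons. Biometrika 39, 324--345 (1952)

\bibitem{BLMMN}
Braverman, M., Livni, R., Mansour, Y., Moran, S., Nissim, K.: Learning from
equivalence queries, revisited. arXiv:2604.04535 (2026)

\bibitem{BuhrmanT}
Buhrman, H., Torenvliet, L.: P-selective self-reducible sets: a new
characterization of P. Journal of Computer and System Sciences 53(2) (1996)

\bibitem{GLMN}
Garg, P., L\"oding, C., Madhusudan, P., Neider, D.: Learning universally
quantified invariants of linear data structures. In: CAV (2013).
arXiv:1302.2273

\bibitem{HBC}
Hsiung, E., Biswas, J., Chaudhuri, S.: Automata learning from preference and
equivalence queries. arXiv:2308.09301 (2023)

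\bibitem{Quintic}
Hsiung, E., Chaudhuri, S., Biswas, J.: Learning quantitative automata modulo
theories. arXiv:2411.10601 (2024)

\bibitem{KearnsValiant}
Kearns, M., Valiant, L.: Cryptographic limitations on learning Boolean formulae
and finite automata. Journal of the ACM 41(1), 67--95 (1994)

\bibitem{KV}
Kearns, M., Vazirani, U.: An Introduction to Computational Learning Theory.
MIT Press (1994)

\bibitem{KGV}
Kruger, L., Garhewal, B., Vaandrager, F.: Lower bounds for active automata
learning. In: ICGI, PMLR 217, pp. 157--180 (2023)

\bibitem{LSV}
Laumen, J., Snel, L., Vaandrager, F.: An $L^{\#}$ based algorithm for active
learning of minimal separating automata. arXiv:2605.15294 (2026)

\bibitem{LW}
Littlestone, N., Warmuth, M.K.: The weighted majority algorithm.
Information and Computation 108(2), 212--261 (1994)

\bibitem{Megiddo}
Megiddo, N.: Applying parallel computation algorithms in the design of serial
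algorithms. Journal of the ACM 30(4), 852--865 (1983)

\bibitem{Moeller}
Moeller, M., Wiener, T., Solko-Breslin, A., Koch, C., Foster, N., Silva, A.:
Automata learning with an incomplete teacher. In: ECOOP, LIPIcs 263,
pp. 21:1--21:30 (2023)

\bibitem{Moore56}
Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies,
pp. 129--153. Princeton University Press (1956)

\bibitem{RS}
Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing
sequences. Information and Computation 103(2), 299--347 (1993)

\bibitem{SZ}
Saks, M., Zhou, S.:
$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$.
Journal of Computer and System Sciences 58(2), 376--403 (1999)

\bibitem{Selman}
Selman, A.L.: P-selective sets, tally languages, and the behavior of polynomial
time reducibilities on NP. Mathematical Systems Theory 13, 55--65 (1979)

\bibitem{Shah}
Shah, A., Vazquez-Chanlatte, M., Junges, S., Seshia, S.A.: Learning formal
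specifications from membership and preference queries. arXiv:2307.10434 (2023)

\bibitem{Vaandrager17}
Vaandrager, F.: Model learning. Communications of the ACM 60(2), 86--95 (2017)

\bibitem{Lsharp}
Vaandrager, F., Garhewal, B., Rot, J., Wi{\ss}mann, T.: A new approach for
active automata learning based on apartness. In: TACAS (2022).
arXiv:2107.05419

\end{thebibliography}
\end{document}
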